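# A TRADE-OFF BETWEEN ROWS, COLUMNS, AND OUTLYING EIGENVALUES IN AUGMENTED NORMAL EQUATIONS FOR LOW-RANK CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the augmented normal equation (ANE) of Lu, Monteiro, and O'Neal [*SIAM J. Optim.*, 17 (2006), pp. 287–310] can be shortened. For a convex quadratic program with $m$ independent equations, $n$ variables, and a Hessian of rank $l$, the ANE uses $l$ extra rows to give the Newton system the form $G\Delta G^T$, with $G$ fixed and $\Delta$ diagonal. This form yields a basis preconditioner whose quality does not depend on the iterate. We consider all fixed matrices $G$ with $r$ extra rows whose diagonally weighted Schur complements approximate every normal matrix of the problem to within an arbitrary constant factor, apart from $t$ outlying eigenvalues. For fixed $l$, a generic Hessian factor, $r+t<l$, and large $m$, we prove that $G$ needs $m^{l-r-t+1}$ columns, up to a polylogarithmic factor. An elimination scheme attains this exponent when $n=\mathcal O(m)$. Under these assumptions, each unit of Hessian rank therefore costs an extra row, an outlying eigenvalue, or a factor of about $m$ in the number of columns. The proof combines random sampling, polynomial interpolation, and a count of transcendence degrees.

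**Key words.** convex quadratic programming, interior-point methods, augmented normal equation, basis preconditioner, Schur complement, lower bounds, polynomial method

**AMS subject classifications.** 65F08, 65F35, 90C20, 90C51, 90C60

## 1. Introduction.

In this paper we prove lower bounds on the size of the linear systems through which basis preconditioners can be applied to convex quadratic programming (CQP). We work with

$$\min_x\left\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\right\},\qquad Q=VE^2V^T,\tag{1}$$

where $A\in\Re^{m\times n}$ has full row rank, $V\in\Re^{n\times l}$, and $E$ is positive diagonal. Each iteration of a primal-dual interior-point method for (1) leads to a system with the *normal matrix*

$$M(D):=A(Q+D^{-2})^{-1}A^T,\tag{2}$$

where the positive diagonal matrix $D$ is determined by the iterate.

In linear programming, $M(D)=AD^2A^T$, so the iterate only reweights a fixed list of columns. The maximum weight basis (MWB) preconditioner [15, 17, 19] selects a basis from this list. Monteiro, O'Neal, and Tsuchiya [14] proved that the resulting condition number has a bound independent of $D$. Their result does not apply directly to (2) when $Q$ is not diagonal. Lu, Monteiro, and O'Neal [12] overcame this with the *augmented normal equation* (ANE), which reweights the columns of a fixed $(m+l)\times(n+l)$ matrix and has $M(D)$ as a Schur complement. Their uniform bound on the number of inner iterations rests on this representation.

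We ask whether the $l$ extra rows are needed. A competing representation, which we call a *lift*, may use any fixed matrix with $m+r$ rows and $N$ columns. Its weights may depend on $D$ in any way. Its Schur complement has to match $M(D)$ only up to a constant factor, however large. Since the conjugate gradient (CG) method tolerates isolated eigenvalues [1], we also exempt $t$ eigenvalues from the comparison.

Let $k:=l-r-t$. An elimination argument gives a lift with at most $\binom{n+l}{k+1}$ columns (Proposition 2.1). Our main result, Theorem 3.1, shows that for fixed $l$, generic $V$, $k\ge1$, and large $m$, every lift satisfies

$$N\ \ge\ \frac{m^{k+1}}{(\log m)^{\mathcal O(1)}},$$

whatever $A$ and $E$ are. The two bounds agree up to a polylogarithmic factor when $n=\mathcal O(m)$. In that setting, and with no outliers, saving one row of the ANE raises the number of columns from linear to nearly quadratic, saving two raises it to nearly cubic, and so on. The theorem also allows $l$ to grow slowly with $m$.

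Forsgren and Sporre [10] proved that the projections associated with (2) are uniformly bounded. The method of [12] was extended to a class of preconditioners in [13], and bases of large volume are used for linear programming in [18]. We know of no earlier lower bound on the size of a representation such as the ANE. The closest question appears to be that of Conforti, Di Summa, and Faenza [4], who bound the number of additional variables in polynomial-size formulations of the convex hull of two polytopes. A count analogous to face counting for such formulations gives, for $t=0$, the exponent $(l+1)/(r+1)$ (Proposition 3.4). At $r=l/2$ this is less than $2$, whereas our exponent is $l/2+1$.

Our proof reduces the problem to one about sparse combinations of a fixed list of vectors, of the kind studied for linear data structures in [7]. It borrows three ideas. Keeping a random subset of the list is the cell sampling technique [16]. Using polynomials that vanish on a small set is the polynomial method; see [6, 11]. Comparing transcendence degrees is the device used for generic polygons in [9].

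The paper has four further sections. Section 2 defines lifts and constructs them. Section 3 states the lower bounds and derives them from three lemmas, which are proved in section 4. Section 5 discusses the scope of the results.

### 1.1. Terminology and notation.

We write $[n]=\{1,\dots,n\}$ and use calligraphic letters for sets and subspaces. For a matrix $W$, the symbols $W_g$ and $W_{\mathcal R}$ denote its $g$th column and the submatrix of columns indexed by $\mathcal R$. The $i$th row of $V$ is $v_i^T$. The support of a vector $u$ is $\operatorname{supp}u$, and for $\mathcal S\subseteq[n]$ we put

$$\mathcal L(\mathcal S):=\{u\in\Re^n:\ V^Tu=0,\ \operatorname{supp}u\subseteq\mathcal S\}.$$

A vector of $\Re^n$ supported on $[m]$ is also regarded as a vector of $\Re^m$. The symbol $\preceq$ denotes the positive semidefinite order, and eigenvalues are counted with multiplicity.

A statement holds for *generic* data of given dimensions if it holds outside the zero set of some nonzero polynomial in those data. It then holds on an open set of full measure, and also for some integer data.

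## 2. Lifts of the normal equation.

This section has two parts. Subsection 2.1 isolates the property of the ANE that makes basis preconditioning work. Subsection 2.2 obtains the same property with fewer rows.

### 2.1. The ANE and the definition of a lift.

Let $G\in\Re^{(m+r)\times N}$ have full row rank. Denote its first $m$ rows by $W$ and its last $r$ rows by $H$. For $\Delta=\operatorname{Diag}(\delta)$ with $\delta\ge0$, define the symmetric matrix $P_G(\Delta)$ by

$$y^TP_G(\Delta)y=\min_{z\in\Re^r}\|\Delta^{1/2}(W^Ty+H^Tz)\|^2,\qquad y\in\Re^m.\tag{3}$$

This is the Schur complement of $G\Delta G^T$ onto the first $m$ coordinates.

**Definition 1.** *The matrix $G$ is an $(r,t)$-lift of $(A,V,E)$ if there is a finite $\kappa\ge1$ with the following property. For every positive diagonal $D$, there is a nonnegative diagonal $\Delta$ such that all but at most $t$ eigenvalues of $M(D)^{-1}P_G(\Delta)$ lie in $[1,\kappa]$.*

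The ANE of [12] has the coefficient matrix $\tilde A\tilde D^2\tilde A^T$, where

$$\tilde A=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad \tilde D=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix}.$$

The Sherman–Morrison–Woodbury formula gives

$$y^TM(D)y=\min_{z\in\Re^l}\left\{\|D(A^Ty+Vz)\|^2+\|E^{-1}z\|^2\right\}.\tag{4}$$

Hence $\tilde A$ is an $(l,0)$-lift with $n+l$ columns and $\kappa=1$.

Definition 1 covers every rule for choosing a basis preconditioner from a fixed matrix $G$. Such a rule assigns to $D$ a basis $B$ of $G$ and a positive diagonal matrix $\Theta$. Solving a system with matrix $B\Theta B^T$ and right-hand side $(h,0)$ returns $P^{-1}h$ in the first $m$ coordinates, where $P=P_G(\Delta)$ and $\Delta$ is $\Theta$ padded with zeros. If, after removing $t$ eigenvalues of $P^{-1}M(D)$, the ratio of the extreme remaining ones is bounded uniformly in $D$, then rescaling $\Delta$ shows that $G$ is an $(r,t)$-lift.

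Conversely, for positive weights the MWB $B$, with its weights $\Theta$, satisfies

$$B\Theta B^T\preceq G\Delta G^T\preceq\varphi_G^2\,B\Theta B^T,$$

where $\varphi_G$ is the largest Frobenius norm of $B^{-1}G$ over all bases $B$ of $G$ [14]. A lift with positive weights therefore yields such a rule, with ratio at most $\kappa\varphi_G^2$.

All matrices $D$ must be considered if the bound is to be independent of $b$ and $c$, as it is in [12]. Indeed, put $x_i=D_{ii}$, $s_i=1/D_{ii}$, $b=Ax$, and $c=s-Qx$. Then $x$, with dual slack $s$, lies on the central path of (1) and has scaling matrix $D$.

### 2.2. Lifts with fewer rows.

The next result uses the Cauchy–Binet expansion familiar from weighted least squares (see [2]).

**Proposition 2.1.** *Let $r,t,k\ge0$ be integers with $r+t+k=l$. Every triple $(A,V,E)$ has an $(r,t)$-lift with positive weights, $\kappa=1$, and at most $\binom{n+l}{k+1}$ columns.*

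*Proof.* Delete $t$ columns of $V$ and the corresponding rows and columns of $E$, and let $M'(D)$ be the normal matrix of the new problem. The Hessian changes by a matrix of rank at most $t$, and hence so does the normal matrix. Thus at least $m-t$ eigenvalues of $M(D)^{-1}M'(D)$ equal $1$.

Split the matrix $\tilde A$ of the new problem into its first $m+r$ rows $K$ and its last $k$ rows $L$. Let $\Delta=\operatorname{Diag}(\delta)$ be its weight matrix $\tilde D^2$. The squared distance from a vector to a subspace is a ratio of Gram determinants. By the Cauchy–Binet formula, for $\xi\in\Re^{m+r}$,

$$\min_{z\in\Re^k}\|\Delta^{1/2}(K^T\xi+L^Tz)\|^2=\sum_{|\mathcal J|=k+1}\frac{\prod_{g\in\mathcal J}\delta_g}{\det(L\Delta L^T)}\left[\det\begin{pmatrix}\xi^TK_{\mathcal J}\\L_{\mathcal J}\end{pmatrix}\right]^2.\tag{5}$$

Each determinant in brackets is a linear form in $\xi$ that does not depend on $D$. Take the coefficient vectors of these forms as the columns of $G$, and the factors in front of them as the weights. The left side of (5) is positive for $\xi\ne0$, so $G$ has full row rank. Minimizing (5) over the last $r$ entries of $\xi$ and using (4) shows that the Schur complement is $M'(D)$. ∎

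## 3. Lower bounds on the size of a lift.

Subsection 3.1 states the main theorem. Subsection 3.2 describes the subspaces that a lift has to reproduce, and subsection 3.3 deduces the theorem from a statement about sparse combinations of columns.

### 3.1. The main result.

Given $m\ge2$ and integers $r,t\ge0$ with $k:=l-r-t\ge1$, define

$$\lambda:=\lceil\log_2m\rceil,\qquad\beta:=l^2\lambda,\qquad\sigma:=(4\beta)^{t+1},\qquad\omega:=\sigma^{4k+4}.\tag{6}$$

For fixed $l$, the number $\omega$ is polylogarithmic in $m$.

**Theorem 3.1.** *Let $n\ge m\ge2$, and let $V\in\Re^{n\times l}$ be generic. Let $A\in\Re^{m\times n}$ be any matrix of full row rank and $E$ any positive diagonal matrix. If $k=l-r-t\ge1$ and $m\ge\omega$, then every $(r,t)$-lift of $(A,V,E)$ has*

$$N\ \ge\ \frac{m^{k+1}}{\omega}\tag{7}$$

*columns.*

Together with Proposition 2.1, this determines exactly how many rows a given polynomial budget of columns can save.

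**Corollary 3.2.** *Fix a real number $\gamma>1$ that is not an integer, and an integer $t\ge0$. Let $m\to\infty$ with $n=\mathcal O(m)$, $l=m^{o(1)}$, and $l\ge t+\lfloor\gamma\rfloor$. For all large $m$, generic $V$, and all $A$ and $E$ as above, the least $r$ for which an $(r,t)$-lift with at most $m^\gamma$ columns exists is*

$$r=l-t-\lfloor\gamma\rfloor+1.$$

*Proof.* Put $k_0=\lfloor\gamma\rfloor$. For the stated $r$, Proposition 2.1 gives $\mathcal O(m^{k_0})$ columns, which is less than $m^\gamma$ for large $m$.

Now take a lift with smaller $r$ and $N$ columns. Forming its direct sum with an identity matrix leaves (3) unchanged. We thus obtain an $(l-t-k_0,t)$-lift with at most $N+l$ columns. For this lift $\omega=m^{o(1)}$, so (7) gives $N+l\ge m^{k_0+1-o(1)}$. Hence $N>m^\gamma$ for large $m$. ∎

For $t=0$ and $1<\gamma<2$, the answer is $r=l$. Under the hypotheses of the corollary, the ANE therefore has the least possible number of rows.

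### 3.2. Subspaces reproduced by a lift.

Let $G$ have blocks $W$ and $H$ as in (3), and let $\mathcal R_0$ index a basis of $H$. The *reduced columns* of $G$ with respect to $\mathcal R_0$ are

$$w_g:=W_g-W_{\mathcal R_0}H_{\mathcal R_0}^{-1}H_g,\qquad g\in[N].\tag{8}$$

When $r=0$, we take $\mathcal R_0=\emptyset$ and $w_g=W_g$. The following lemma, proved in subsection 4.1, is the only step that uses the spectral condition in Definition 1.

**Lemma 3.3.** *Let $G$ be an $(r,t)$-lift, let $i_1,\dots,i_p\in[n]$ be distinct, and put $\mathcal F_j:=A\mathcal L(\{i_1,\dots,i_j\})$. There are a basis $\mathcal R_0$ of $H$ and sets $\mathcal W_1\subseteq\dots\subseteq\mathcal W_p$ of reduced columns such that the spaces $\mathcal F_j':=\operatorname{span}\mathcal W_j$ satisfy*

$$\dim(\mathcal F_j+\mathcal F_j')\le t+\min\{\dim\mathcal F_j,\dim\mathcal F_j'\},\qquad j\in[p].\tag{9}$$

A first consequence is a counting bound, which does not require $l$ to be small.

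**Proposition 3.4.** *Let $m\ge2$ and $1\le l<n$, and let the pair $(A,V)$ be generic. Every $(r,0)$-lift satisfies $\binom N{r+1}\ge\binom n{l+1}$.*

*Proof.* Generically, any $l$ rows of $V$ are independent. For $|\mathcal S|=l+1$, the space $\mathcal L(\mathcal S)$ is then spanned by one vector with support exactly $\mathcal S$. These vectors are pairwise nonparallel. Since $m\ge2$, the spaces $A\mathcal L(\mathcal S)$ are generically $\binom n{l+1}$ distinct lines.

By Lemma 3.3 with $t=0$, each of these lines is spanned by a reduced column $w_g$ for some basis $\mathcal R_0$ and some $g\notin\mathcal R_0$. By (8), the line is the image under $W_{\mathcal J}$ of the one-dimensional kernel of $H_{\mathcal J}$, where $\mathcal J=\mathcal R_0\cup\{g\}$. It is therefore determined by the $(r+1)$-element set $\mathcal J$. ∎

For generic data, then, a lift with no extra rows and no outliers needs at least $\binom n{l+1}$ columns. The bound weakens quickly as $r$ grows, because it treats each line separately. Theorem 3.1 uses the fact that one basis $\mathcal R_0$ works along a whole chain of subspaces.

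### 3.3. Reduction to sparse combinations.

We use the parameters (6) and assume that $m\ge\omega$.

**Definition 2.** *Let $W\in\Re^{m\times N}$, $\mathcal C\subseteq[m]$, and $i\in[m]\setminus\mathcal C$. A set $\mathcal R\subseteq[N]$ serves the pair $(\mathcal C,i)$ if there are an index $g\in[N]$, called a witness, and a vector $u$ such that*

$$u\in\mathcal L(\mathcal C\cup\{i\}),\qquad u_i\ne0,\qquad W_g-u\in\operatorname{range}W_{\mathcal R}.\tag{10}$$

*The set $\mathcal R$ serves level $j$ of a sequence $i_1,\dots,i_\sigma$ if it serves $(\{i_1,\dots,i_{j-1}\},i_j)$. The matrix $W$ is adequate if, for every sequence of $\sigma$ distinct elements of $[m]$, some set $\mathcal R$ with $|\mathcal R|\le l-k$ serves at least $\beta$ of the levels $l+1,\dots,\sigma$.*

The next two lemmas are proved in subsections 4.1 and 4.2, respectively.

**Lemma 3.5.** *Suppose that the first $m$ columns of $A$ form the identity matrix and that any $l$ rows of $V$ are independent. Then the block $W$ of every $(r,t)$-lift is adequate.*

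**Lemma 3.6.** *Suppose that the entries of $V$ are algebraically independent over $\mathbb Q$. Then every adequate matrix has at least $m^{k+1}/\omega$ columns.*

*Proof of Theorem 3.1.* Fix $r$ and $t$. Consider the set of all $V$ that admit an adequate matrix with fewer than $m^{k+1}/\omega$ columns. It is defined by a first-order formula over the reals, so it is semialgebraic by the Tarski–Seidenberg theorem. By Lemma 3.6, it misses the dense set of matrices with algebraically independent entries. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial; see [3, Chapter 2] for both facts.

Multiply these polynomials over the finitely many admissible pairs $(r,t)$ and over all permutations of the rows of $V$. Multiply the result by all $l\times l$ minors of $V$. Assume that this product does not vanish at $V$.

After permuting the variables, the first $m$ columns of $A$ form a nonsingular matrix $B$. Replacing $A$ by $B^{-1}A$ and $W$ by $B^{-1}W$ applies the same congruence to $M(D)$ and $P_G(\Delta)$, so it preserves Definition 1. Lemma 3.5 now shows that the new block $W$ is adequate, and (7) follows from the choice of $V$. ∎

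## 4. Technical results.

Subsection 4.1 passes from spectral approximation to adequacy. Subsection 4.2 bounds the size of an adequate matrix.

### 4.1. Proofs of Lemmas 3.3 and 3.5.

We first apply the MWB argument of [14] to the block $H$ alone.

**Lemma 4.1.** *There is a constant $\gamma_G$, depending only on $G$, such that for every $\Delta=\operatorname{Diag}(\delta)\succeq0$ the reduced columns for some basis $\mathcal R_0$ of $H$ satisfy*

$$P_G(\Delta)\preceq\sum_{g=1}^N\delta_gw_gw_g^T\preceq\gamma_GP_G(\Delta).\tag{11}$$

*Proof.* Scan the columns of $H$ in order of nonincreasing weight, keeping each one that is independent of those already kept. Let $\mathcal R_0$ index the result, and put $a_g=H_{\mathcal R_0}^{-1}H_g$. The vector $a_g$ is supported on basic indices whose weights are at least $\delta_g$.

For any $y$ and $z$, the vector $\xi=W^Ty+H^Tz$ satisfies

$$w_g^Ty=\xi_g-a_g^T\xi_{\mathcal R_0}.$$

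Choosing $z$ so that $\xi_{\mathcal R_0}=0$ proves the first inequality in (11). For the second, note that $w_g=0$ for $g\in\mathcal R_0$. For $g\notin\mathcal R_0$, the Cauchy–Schwarz inequality and the support property of $a_g$ give

$$\delta_g(w_g^Ty)^2\le(1+\|a_g\|^2)\,\xi^T\Delta\xi.$$

Sum over $g$ and minimize over $z$. Since $H$ has finitely many bases, the resulting constant is bounded in terms of $G$. ∎

*Proof of Lemma 3.3.* For a positive integer $\nu$, put $\tau_j=\nu^{p+1-j}$. Let $D^2$ have entry $\tau_j$ in position $i_j$ for $j\in[p]$, and entry $1$ in all other diagonal positions. Write $M_\nu=M(D)$. Choose weights $\delta(\nu)$ as in Definition 1, and let $\hat P_\nu$ be the middle matrix in (11).

Pass to a subsequence on which $\mathcal R_0$ is constant and every ratio $\delta_g(\nu)/\tau_j$ converges in $[0,\infty]$. Define

$$\mathcal W_j:=\{w_g:\ \lim_{\nu\to\infty}\delta_g(\nu)/\tau_j>0\}.$$

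These sets increase with $j$. Fix $j$ and put $\mathcal S=\{i_1,\dots,i_j\}$.

The positive semidefinite quadratic form

$$\psi(y):=\min_z\sum_{i\in\mathcal S}(A^Ty+Vz)_i^2$$

vanishes exactly when $A^Ty$ is orthogonal to $\mathcal L(\mathcal S)$. Its kernel is thus $\mathcal F_j^\perp$. The entries of $D^2$ are at least $\tau_j$ on $\mathcal S$ and at most $\tau_j/\nu$ elsewhere. Hence (4) gives

$$y^TM_\nu y\ge\tau_j\psi(y)\ \text{ for all }y,\qquad y^TM_\nu y=o(\tau_j)\ \text{ for }y\in\mathcal F_j^\perp.\tag{12}$$

Likewise, $\psi'(y):=\sum_{w\in\mathcal W_j}(w^Ty)^2$ has kernel $(\mathcal F_j')^\perp$. For some $\epsilon>0$ and all large $\nu$,

$$y^T\hat P_\nu y\ge\epsilon\tau_j\psi'(y)\ \text{ for all }y,\qquad y^T\hat P_\nu y=o(\tau_j)\ \text{ for }y\in(\mathcal F_j')^\perp.\tag{13}$$

The $o(\tau_j)$ estimates are uniform over unit vectors of the indicated subspaces, since a positive semidefinite form is bounded on unit vectors by its trace.

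Let $\mathcal Y=(\mathcal F_j+\mathcal F_j')\cap\mathcal F_j^\perp$. The form $\psi'$ is positive definite on $\mathcal Y$. By (12) and (13), the quotient $y^T\hat P_\nu y/y^TM_\nu y$ tends to infinity uniformly on $\mathcal Y\setminus\{0\}$. By (11) and the Courant–Fischer theorem, at least $\dim\mathcal Y$ of the eigenvalues in Definition 1 tend to infinity. Therefore

$$\dim(\mathcal F_j+\mathcal F_j')-\dim\mathcal F_j=\dim\mathcal Y\le t.$$

On $\mathcal Y'=(\mathcal F_j+\mathcal F_j')\cap(\mathcal F_j')^\perp$, the form $\psi$ is positive definite, and the same quotient tends to zero uniformly. Hence at least $\dim\mathcal Y'$ eigenvalues tend to zero, and $\dim\mathcal Y'\le t$. This proves (9). ∎

When $t=0$, we have $\mathcal F'_j=\mathcal F_j$ and Lemma 3.5 follows at once with $\mathcal R=\mathcal R_0$. When $t>0$, the exceptional directions in (9) may change with $j$. We deal with this by passing to shorter intervals of levels.

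*Proof of Lemma 3.5.* Fix distinct $i_1,\dots,i_\sigma\in[m]$ and apply Lemma 3.3. By the hypotheses, $\mathcal F_j=\mathcal L(\{i_1,\dots,i_j\})$, and this space has dimension $j-l$ for $j\ge l$. Suppose that every set of at most $r+t=l-k$ indices serves fewer than $\beta$ levels.

For $e=0,\dots,t+1$, we construct a set $\mathcal T_e$ of $e$ reduced columns and an interval $\mathcal I_e=\{a,\dots,a'\}\subseteq\{l,\dots,\sigma\}$ such that

(a) $\mathcal T_e\subseteq\mathcal W_a$;

(b) $\mathcal T_e$ is linearly independent modulo $\mathcal F_{a'}$;

(c) $|\mathcal I_e|\ge(t+1)(2\beta)^{t+1-e}$.

For $e=t+1$, properties (a) and (b) contradict (9) at $j=a$, so the construction will prove the lemma.

Start with $\mathcal T_0=\emptyset$ and $\mathcal I_0=\{l,\dots,\sigma\}$. Property (c) holds because $2^{t+1}\ge t+2$ and $2\beta\ge l$.

Now let $e\le t$. Let $\mathcal R$ consist of $\mathcal R_0$ and one index for each member of $\mathcal T_e$, and put $\mathcal U_j=\mathcal F_j+\operatorname{span}\mathcal T_e$. Suppose that a reduced column $w_g$ lies in $\mathcal U_j\setminus\mathcal U_{j-1}$. Then it differs from some $u\in\mathcal F_j\setminus\mathcal F_{j-1}$ by a member of $\operatorname{span}\mathcal T_e$. By (8), $W_g-u\in\operatorname{range}W_{\mathcal R}$, so $\mathcal R$ serves level $j$.

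Cut $\mathcal I_e$ immediately before each level served by $\mathcal R$. This leaves at most $\beta$ pieces. The longest, say $\{p,\dots,p'\}$, has at least $2(t+1)(2\beta)^{t-e}$ elements. None of the levels $p+1,\dots,p'$ is served, and so

$$\text{no reduced column lies in }\mathcal U_{p'}\setminus\mathcal U_p.\tag{14}$$

Put $j=p+t+1$, which is at most $p'$. If $\mathcal F_j'\subseteq\mathcal U_p$, then (b) gives

$$\dim(\mathcal F_j+\mathcal F_j')-\dim\mathcal F_j'\ \ge\ \dim(\mathcal F_j+\mathcal U_p)-\dim\mathcal U_p\ =\ t+1,$$

contrary to (9). Hence some $w\in\mathcal W_j$ lies outside $\mathcal U_p$, and by (14) it lies outside $\mathcal U_{p'}$. Set $\mathcal T_{e+1}=\mathcal T_e\cup\{w\}$ and $\mathcal I_{e+1}=\{j,\dots,p'\}$. Properties (a) and (b) hold by the choice of $w$. Property (c) holds because only $t+1$ elements were removed from the longest piece. ∎

### 4.2. Proof of Lemma 3.6.

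Let $W\in\Re^{m\times N}$ be adequate. We may assume that $N<m^{k+1}$. Since $m\ge\omega\ge4^8$, we have $\lambda\ge16$, and hence $\sigma\ge64l$. Put

$$q:=\lfloor m/\sigma\rfloor\ge\frac m{2\sigma},\qquad\eta:=(2\sigma^2)^k.\tag{15}$$

Fix disjoint sets $\mathcal X_1,\dots,\mathcal X_\sigma\subseteq[m]$ of size $q$. A *prefix of level $j$* is a set consisting of one element from each of $\mathcal X_1,\dots,\mathcal X_{j-1}$. Such a prefix $\mathcal C$ is *rich* if a single set $\mathcal R$ with $|\mathcal R|\le l-k$ serves $(\mathcal C,i)$ for at least $q/(2\sigma)$ indices $i\in\mathcal X_j$.

We first show that many prefixes are rich, and that a small sample of columns contains many witnesses for half of them. We then show that the sample must impose nearly $q^k$ independent conditions on forms of degree $k$.

**Lemma 4.2.** *For some $j\in\{l+1,\dots,\sigma\}$, at least a fraction $1/(2\sigma)$ of the prefixes of level $j$ are rich.*

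*Proof.* Choose $i_j\in\mathcal X_j$, $j\in[\sigma]$, independently and uniformly. Fix $\mathcal R$ with $|\mathcal R|\le l-k$. Let $\mathcal E_j$ be the event that $\{i_1,\dots,i_{j-1}\}$ is not rich and $\mathcal R$ serves level $j$. This event is determined by $i_1,\dots,i_j$. Given $i_1,\dots,i_{j-1}$, its probability is at most $1/(2\sigma)$. Thus the probability that at least $\beta$ of these events occur is at most

$$\binom\sigma\beta(2\sigma)^{-\beta}\le2^{-\beta}.$$

The number of choices for $\mathcal R$ is at most

$$(N+1)^{l-k}\le2^{\lambda(k+1)(l-1)}\le2^{\lambda(l^2-1)}\le2^{\beta-1}.$$

With probability at least $1/2$, therefore, no such $\mathcal R$ serves $\beta$ levels whose prefixes are not rich. By adequacy, the sequence then has a rich prefix at some level in $\{l+1,\dots,\sigma\}$. Averaging over the levels proves the claim. ∎

From now on, $j$ is this level and all prefixes have level $j$. For each rich prefix $\mathcal C$, fix a set $\mathcal R(\mathcal C)$ as in the definition of richness.

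**Lemma 4.3.** *There is a set $\mathcal J\subseteq[N]$ with*

$$|\mathcal J|\le\frac{8\sigma l\eta}{q}\,N\tag{16}$$

*such that at least a fraction $1/(4\sigma)$ of all prefixes $\mathcal C$ are rich and have the following property: for at least $\eta$ indices $i\in\mathcal X_j$, the set $\mathcal R(\mathcal C)$ serves $(\mathcal C,i)$ with a witness in $\mathcal J$.*

*Proof.* Fix a rich prefix $\mathcal C$. For each served index $i\in\mathcal X_j$, choose a witness and a vector $u$ satisfying (10). These vectors are linearly independent, because the vector chosen for $i$ is the only one with a nonzero $i$th entry. Those with the same witness $g$ lie in the span of $W_g$ and the columns of $W_{\mathcal R(\mathcal C)}$, which has dimension at most $l$. We can therefore select at least $q/(2\sigma l)$ distinct witnesses belonging to distinct indices $i$.

Put each $g\in[N]$ into $\mathcal J$ independently with probability $\pi=4\sigma l\eta/q$. By (15) and $\sigma\ge64l$, we have $\pi\le\sigma^{3k+3}/m\le1$. For a rich prefix, the number of selected witnesses in $\mathcal J$ is binomial with mean at least $2\eta$. By Chebyshev's inequality, it is less than $\eta$ with probability at most $2/\eta\le1/16$.

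By Markov's inequality, this happens for more than half of the rich prefixes with probability at most $1/8$. Also, $|\mathcal J|>2\pi N$ with probability at most $1/2$. Some outcome avoids both events, and Lemma 4.2 completes the proof. ∎

We call the prefixes described in Lemma 4.3 *retained*. Introduce variables $x_1,\dots,x_m$ and $\zeta_1,\dots,\zeta_{l-k}$, and order their monomials lexicographically with

$$x_1>\dots>x_m>\zeta_1>\dots>\zeta_{l-k}.$$

For $\mathcal Z\subseteq[m]$, write $x^{\mathcal Z}=\prod_{i\in\mathcal Z}x_i$. A *form* is a homogeneous polynomial. The next lemma is an instance of the usual dimension count by leading monomials (see [5, Chapter 9] or [8, Chapter 15]).

**Lemma 4.4.** *Let $\mathcal C\subseteq[m]$ with $|\mathcal C|\ge k$, and let $\mathbb F$ be a subfield of $\Re$ containing the entries of $v_a$ for all $a\in\mathcal C$. For each $k$-element set $\mathcal Z\subseteq\mathcal C$, let $\hat f_{\mathcal Z}$ be a form over $\mathbb F$ in the variables $(x_a)_{a\in\mathcal C}$ and $\zeta$, with leading monomial $x^{\mathcal Z}$. If these forms all vanish at a real point $(\bar x,\bar\zeta)$, then the vector*

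$$\xi:=\sum_{a\in\mathcal C}\bar x_av_a\in\Re^l$$

*is a zero of a nonzero form over $\mathbb F$ in $l$ variables.*

*Proof.* Let $\mathcal M_d$ be the $\mathbb F$-span of the values at $(\bar x,\bar\zeta)$ of all monomials of degree $d\ge1$. A monomial involving $k$ distinct $x$-variables is divisible by some $x^{\mathcal Z}$. Multiplying the equation $\hat f_{\mathcal Z}(\bar x,\bar\zeta)=0$ by the quotient expresses its value as an $\mathbb F$-linear combination of values of smaller monomials of degree $d$.

By induction on the order, $\mathcal M_d$ is spanned by values of monomials involving at most $k-1$ distinct $x$-variables. Each of these is a monomial in $\zeta$ and some $k-1$ of the $x$-variables, that is, in $l-1$ variables altogether. If $\mu_d(p)$ is the number of monomials of degree $d$ in $p$ variables, then

$$\dim_{\mathbb F}\mathcal M_d\le\binom{|\mathcal C|}{k-1}\mu_d(l-1)=\binom{|\mathcal C|}{k-1}\frac{l-1}{d+l-1}\,\mu_d(l).$$

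For large $d$, this is less than $\mu_d(l)$. The $\mu_d(l)$ monomials of degree $d$ in the entries of $\xi$ all belong to $\mathcal M_d$, so they are linearly dependent over $\mathbb F$. ∎

Let $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_{j-1}$. Let $\mathcal P$ be the space of real forms of degree $k$ in the variables $(x_a)_{a\in\mathcal X}$ that vanish at $W_g$ for every $g\in\mathcal J$. These forms do not involve the coordinates in $\mathcal X_j$.

Call a monomial of degree $k$ in these variables *standard* if it is not the leading monomial of a nonzero member of $\mathcal P$. By Gaussian elimination, the number of standard monomials is the codimension of $\mathcal P$. Each $g\in\mathcal J$ imposes one linear condition, so

$$\text{there are at most }|\mathcal J|\text{ standard monomials.}\tag{17}$$

**Lemma 4.5.** *Every retained prefix $\mathcal C$ contains a $k$-element set $\mathcal Z$ for which $x^{\mathcal Z}$ is standard.*

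*Proof.* Note that $k\le l\le|\mathcal C|<\sigma$. Suppose that, for each $k$-element set $\mathcal Z\subseteq\mathcal C$, some $f_{\mathcal Z}\in\mathcal P$ has leading monomial $x^{\mathcal Z}$. Let $\Lambda\in\Re^{m\times(l-k)}$ be $W_{\mathcal R(\mathcal C)}$, padded with zero columns if necessary. Obtain $\hat f_{\mathcal Z}$ from $f_{\mathcal Z}$ by the substitution

$$x_a\ \mapsto\ \begin{cases}x_a+(\Lambda\zeta)_a,&a\in\mathcal C,\\(\Lambda\zeta)_a,&a\in\mathcal X\setminus\mathcal C.\end{cases}$$

Every $\zeta$-variable is smaller than every $x$-variable. Hence a monomial supported on $\mathcal C$ is sent to itself plus smaller monomials, and any other monomial is sent to a combination of smaller ones. The leading monomial of $\hat f_{\mathcal Z}$ is therefore still $x^{\mathcal Z}$.

There are fewer than $\sigma^k$ forms $\hat f_{\mathcal Z}$. Each has degree $k$ in at most $2\sigma$ variables, so together they have fewer than $\sigma^k(2\sigma)^k=\eta$ coefficients. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $v_a$, $a\in\mathcal C$. Let $\mathbb F$ be generated over $\mathbb K$ by these coefficients. Then

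$$\operatorname{trdeg}_{\mathbb K}\mathbb F<\eta.\tag{18}$$

Choose $\eta$ indices $i\in\mathcal X_j$ as in Lemma 4.3. For each of them, (10) gives $W_g=u+\Lambda\bar\zeta$ for some $g\in\mathcal J$, some $\bar\zeta$, and some $u\in\mathcal L(\mathcal C\cup\{i\})$ with $u_i\ne0$. Since $i\notin\mathcal X$, the vector $u$ vanishes on $\mathcal X\setminus\mathcal C$. Consequently,

$$\hat f_{\mathcal Z}(u_{\mathcal C},\bar\zeta)=f_{\mathcal Z}(W_g)=0\quad\text{for all }\mathcal Z.$$

By Lemma 4.4, a nonzero form over $\mathbb F$ vanishes at

$$\sum_{a\in\mathcal C}u_av_a=-u_iv_i.$$

As $u_i\ne0$, it also vanishes at $v_i$. Thus the $l$ entries of $v_i$ have transcendence degree at most $l-1$ over $\mathbb F$.

Adjoin the entries of all $\eta$ chosen rows to $\mathbb F$. By (18), the resulting field has transcendence degree less than $\eta+\eta(l-1)=\eta l$ over $\mathbb K$. However, these $\eta l$ entries are algebraically independent over $\mathbb K$, because the chosen indices lie outside $\mathcal C$. This is a contradiction. ∎

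It remains to combine the estimates.

*Proof of Lemma 3.6.* A given $k$-element set is contained in at most a fraction $q^{-k}$ of all prefixes. By Lemmas 4.3 and 4.5, there are therefore at least $q^k/(4\sigma)$ standard monomials. With (16) and (17), this yields

$$\frac{q^k}{4\sigma}\le\frac{8\sigma l\eta}{q}\,N.$$

Using (15) and $\sigma\ge64l$, we conclude that

$$N\ \ge\ \frac{q^{k+1}}{32\sigma^2l\eta}\ \ge\ \frac{m^{k+1}}{64l\cdot4^k\sigma^{3k+3}}\ \ge\ \frac{m^{k+1}}{\sigma^{4k+4}}\ =\ \frac{m^{k+1}}\omega.\qquad∎$$

## 5. Concluding remarks.

For a generic Hessian factor of fixed rank and $n=\mathcal O(m)$, we have determined the least number of columns in an $(r,t)$-lift with $r+t<l$, up to a polylogarithmic factor. Within that factor, one cannot do better than to ignore $t$ columns of $V$, form the ANE of [12], and eliminate $l-r-t$ of its rows. This construction has $\kappa=1$, while the lower bound holds for every finite $\kappa$. Accepting a larger condition number therefore does not change the exponent.

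The results concern preconditioners drawn from one matrix $G$, which may depend on $A$, $V$, and $E$, but not on $b$, $c$, or the iterate. They do not exclude methods that generate new columns as they proceed. They also concern spectra, and do not bound from below the number of CG steps for a particular right-hand side.

Some hypothesis on $V$ is necessary, since $A$ itself is a $(0,0)$-lift when $Q$ is diagonal. We have not identified a small explicit integer matrix $V$ for which Theorem 3.1 holds. The theorem is asymptotic, and its constants have not been optimized.

Two questions remain open. The first is whether $m$ can be replaced by $n$ in (7) for generic $A$ when $n$ is a large power of $m$. The second is the correct trade-off when $l$ is proportional to $m$, where the condition $m\ge\omega$ fails. Proposition 3.4 applies in both regimes when $t=0$, but in general it does not match Proposition 2.1.

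## REFERENCES

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[4] M. Conforti, M. Di Summa, and Y. Faenza, *Balas formulation for the union of polytopes is optimal*, Math. Program., 180 (2020), pp. 311–326.

[5] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed., Springer, Cham, 2015.

[6] Z. Dvir, *On the size of Kakeya sets in finite fields*, J. Amer. Math. Soc., 22 (2009), pp. 1093–1097.

[7] Z. Dvir, A. Golovnev, and O. Weinstein, *Static data structure lower bounds imply rigidity*, in Proceedings of the 51st ACM Symposium on Theory of Computing, 2019, pp. 967–978.

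[8] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer-Verlag, New York, 1995.

[9] S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom., 48 (2012), pp. 658–668.

[10] A. Forsgren and G. Sporre, *On weighted linear least-squares problems related to interior methods for convex quadratic programming*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 42–56.

[11] L. Guth and N. H. Katz, *Algebraic methods in discrete analogs of the Kakeya problem*, Adv. Math., 225 (2010), pp. 2828–2839.

[12] Z. Lu, R. D. C. Monteiro, and J. W. O'Neal, *An iterative solver-based infeasible primal-dual path-following algorithm for convex quadratic programming*, SIAM J. Optim., 17 (2006), pp. 287–310.

[13] Z. Lu, R. D. C. Monteiro, and J. W. O'Neal, *An iterative solver-based long-step infeasible primal-dual path-following algorithm for convex QP based on a class of preconditioners*, Optim. Methods Softw., 24 (2009), pp. 123–143.

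[14] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior point methods*, SIAM J. Optim., 15 (2004), pp. 96–100.

[15] A. R. L. Oliveira and D. C. Sorensen, *A new class of preconditioners for large-scale linear systems from interior point methods for linear programming*, Linear Algebra Appl., 394 (2005), pp. 1–24.

[16] R. Panigrahy, K. Talwar, and U. Wieder, *Lower bounds on near neighbor search via metric expansion*, in Proceedings of the 51st IEEE Symposium on Foundations of Computer Science, 2010, pp. 805–814.

[17] M. G. C. Resende and G. Veiga, *An implementation of the dual affine scaling algorithm for minimum-cost flow on bipartite uncapacitated networks*, SIAM J. Optim., 3 (1993), pp. 516–537.

[18] L. Schork and J. Gondzio, *Implementation of an interior point method with basis preconditioning*, Math. Program. Comput., 12 (2020), pp. 603–635.

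[19] P. Vaidya, *Solving Linear Equations with Symmetric Diagonally Dominant Matrices by Constructing Good Preconditioners*, Tech. report, University of Illinois at Urbana-Champaign, Urbana, IL, 1990.
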